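# Tight Sample Complexity of Guessing Curves for Long Typo-Tolerant Passwords and PINs

Claude

*Autonomous unpublished manuscript*

## Abstract

The guessing curve $\lambda_G$ is the probability that an optimal attacker cracks a random account within $G$ guesses. A recent paper [1] bounds this curve by applying binomial confidence limits to $N$ iid samples, and proves that the empirical curve is accurate when $G=o(N/\log N)$. We determine how far such a guarantee can be pushed when the password checker forgives up to $r$ errors in Hamming or edit distance, for any fixed $r\ge1$.

We consider passwords of length $\ell\to\infty$ over a fixed alphabet of size $q$, and budgets $2^{\ell^\gamma}\le G\le q^{\ell-\ell^\gamma}$ for a fixed $\gamma\in(0,1)$. For each fixed $\varepsilon\le1/20$, estimating $\lambda_G$ to within $\varepsilon$ takes $\Theta(G\log\log G/\varepsilon^2)$ samples in the worst case. The bounds of [1], adapted to the checker, achieve this rate, and no method improves on it by more than a constant factor. In this range the curve can therefore be estimated with vanishing error exactly when $G=o(N/\log\log N)$. With a small constant multiple of $G\log\log G$ samples, one cannot even distinguish $\lambda_G\le64\%$ from $\lambda_G\ge99\%$.

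## 1 Introduction

An organization that sets a lockout threshold or a hashing cost needs to know how many accounts an attacker can crack in $G$ guesses. It does not know its users' password distribution, so it has to work from a sample. How large must the sample be? When the available upper and lower bounds are far apart, should it look for better statistics or for more data?

Blocki and Liu [3] gave high-confidence bounds on the curve $\lambda_G$ of an attacker who knows the distribution. The authors of [1] added two simple bounds. Their upper bound applies a binomial confidence limit to the best dictionary for the sample. Their lower bound trains a dictionary on one part of the sample and tests it on the rest. They also proved that the empirical curve is accurate for $G=o(N/\log N)$. They present this as a justification for earlier uses of the empirical distribution, including two studies of typo-tolerant checking [4, 5].

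However, the analysis in [1] assumes that each guess cracks only one password. Under that assumption $\lambda_G$ depends only on the sorted probabilities, and there are estimators that see well beyond the empirical curve, up to $G=o(N\log N)$ [18]. Once the checker forgives one wrong digit, different guesses crack overlapping sets of passwords, and $\lambda_G$ becomes the value of a coverage problem. Neither guarantee then applies. The two bounds of [1] still make sense, and we show that for long passwords they are optimal up to a constant factor.

### 1.1 Our Contributions

First, we analyze the bounds of [1] for any checker that accepts at most $b$ strings per password. At a fixed confidence level their gap is $O(\sqrt{G\ln(eb)/N})$ (Theorem 1). For the exact checker this extends the range $o(N/\log N)$ to $o(N)$. For a checker that forgives a fixed number of errors in passwords of polylogarithmic length, it gives the range $o(N/\log\log N)$.

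Second, and this is our main result, we prove a matching lower bound against every estimator (Theorem 2). Fix the alphabet size $q\ge2$, the number $r\ge1$ of forgiven errors, and $\gamma\in(0,1)$. Let the length $\ell$ grow, and suppose that
$$2^{\ell^\gamma}\le G\le q^{\ell-\ell^\gamma}.\tag{1}$$
In this range $\ln\ell=\Theta(\ln\ln G)$. We show that any fixed accuracy $\varepsilon\le 1/20$ requires $\Omega(G\ln\ell/\varepsilon^2)$ samples. The exact checker needs only $\Theta(G/\log G)$ samples for small constant accuracy [17, 18]. Thus forgiving a single digit multiplies the worst-case sample size by $\Theta(\log G\cdot\log\log G)$.

Third, we show that the failure is large. In the same range, if $N$ is a small enough constant multiple of $G\ln\ell$, then every valid pair of bounds leaves almost all of $[1-1/e,\,1]$ undecided on some distribution (Corollary 4).

The lower bound is asymptotic and concerns worst-case distributions. It gives no numerical information about 4-digit PINs, and it does not cover checkers that correct only a few selected typos, such as those in [4, 5]. We count samples and make no claims about running time.

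### 1.2 Related Work

**Bounding Password Distributions.** The bounds in [1, 3] concern the exact checker. Valiant and Valiant [17, 18] showed that $N$ samples determine the histogram of a distribution down to probabilities of order $1/(N\log N)$, and no further. Their results apply to the exact checker through the identity $\lambda_G=\min_{t\ge0}\big(Gt+\sum_x(p_x-t)_+\big)$. Placing passwords far apart transfers their lower bound to tolerant checkers. The resulting $\Omega(G/\log G)$ is the best earlier lower bound that we know for our problem.

**Typo-Tolerant Checking.** Chatterjee et al. [4] studied the guessing curve of a tolerant checker and connected it to maximum coverage. Fuzzy extractors [8] tolerate all errors up to a given Hamming or edit distance, and fuzzy key exchange [9] does so for Hamming distance. Cohen-Addad, Karthik and Lee [6] conjectured a computational barrier at $1-1/e$ for a closely related coverage problem. Our barrier is statistical and unconditional.

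**Coverage from Samples.** A union bound over dictionaries shows that $O(G\ell/\varepsilon^2)$ samples suffice. Kehne [13] shows that such a union bound is tight for *finding* a good cover in specially designed set systems. Eisenstat and Angluin [10] found a similar logarithmic factor in the VC dimension of unions. Our set system is dictated by the checker, and we must rule out *estimating the value*, which can be easier than finding a cover.

**Hiding a Solution.** We build on quiet planting [14], pairwise independent distributions [2], and non-reconstruction on trees [11]. Logarithmic reconstruction thresholds are known for colorings [16]. Kapralov et al. [12] used graphs of large girth in sampling lower bounds for matching size. The replacement argument in Lemma 2 is in the spirit of dense model arguments for hypergraphs [7]. Our contribution is to realize a hard instance with Hamming balls, and to show that it stays hidden even with $\Theta(\log\ell)$ samples per guess.

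## 2 Background And Notation

Let $\Sigma\supseteq\{0,1\}$ be an alphabet of size $q$, and let $\mathcal P$ be a distribution on $\Sigma^\ell$. A dataset $D$ consists of $N$ iid samples from $\mathcal P$.

**Password Checkers.** A checker assigns to each password $x$ a set $\mathtt{Acc}(x)$ of accepted strings over $\Sigma$. We put $b=\max_x|\mathtt{Acc}(x)|$. The exact checker has $\mathtt{Acc}(x)=\{x\}$. A checker is *$r$-tolerant* if it accepts every string within Hamming distance $r$ of $x$, and accepts only strings within edit distance $r$ of $x$. An edit is an insertion, deletion or substitution. For fixed $q$ and $r$, such a checker has $b=O(\ell^r)$.

**Attack Model.** A dictionary $W$ cracks $x$ if $W\cap\mathtt{Acc}(x)\ne\emptyset$. Let $\lambda(W)$ be the probability that $W$ cracks a password drawn from $\mathcal P$, and let $\mathtt{Cracked}(D,W)$ be the number of samples that it cracks. Define
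$$\lambda_G=\max_{|W|\le G}\lambda(W),\qquad F^D_G=\max_{|W|\le G}\mathtt{Cracked}(D,W).$$

**Binomial Limits.** As in [1], $UB_\delta(F,N)$ and $LB_\delta(F,N)$ are the one-sided Clopper–Pearson limits. Both increase with $F$. If $F\sim\mathrm{Bin}(N,p)$, then each of the inequalities $LB_\delta(F,N)\le p$ and $p\le UB_\delta(F,N)$ holds with probability at least $1-\delta$. Hoeffding's inequality shows that $UB_\delta-F/N$ and $F/N-LB_\delta$ are at most $\sqrt{\ln(1/\delta)/(2N)}$.

**Rademacher Averages.** For a bounded set $A\subset\mathbb R^s$ let $\mathcal R(A)=\mathbb E\sup_{a\in A}\sum_i\xi_ia_i$, where the $\xi_i$ are independent uniform signs. Passing to the convex hull does not change $\mathcal R$. We use symmetrization and two further standard facts [15, Chapter 26].

- *Massart's lemma:* $\mathcal R(A)\le\max_{a\in A}\|a\|_2\sqrt{2\ln|A|}$ for finite $A$.
- *Contraction:* applying a 1-Lipschitz function to each coordinate does not increase $\mathcal R$. The function may differ between coordinates.

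## 3 Binomial Bounds for Tolerant Checkers

To adapt the bounds of [1], we replace the $G$ most frequent passwords by the $G$ guesses that crack the most samples. Split $D$ into halves $D_1,D_2$ whose sizes differ by at most one. Let $W_1$ attain $F^{D_1}_G$, and set
$$\lambda^{UB}=UB_\delta(F^D_G,N),\qquad\lambda^{LB}=LB_\delta(\mathtt{Cracked}(D_2,W_1),|D_2|).$$

Intuitively, only $O(bG)$ guesses can each crack a $1/G$ fraction of the sample. A useful guess therefore costs about $\log(eb)$ bits to describe, however large the password space is.

**Lemma 1.** *Let $\mathtt{Err}(D)=\max_{|W|\le G}|\mathtt{Cracked}(D,W)/N-\lambda(W)|$. Then $\mathbb E\,\mathtt{Err}(D)=O(\sqrt{G\ln(eb)/N})$.*

*Proof.* Let $I(W)$ be the set of indices of the samples cracked by $W$. By symmetrization,
$$\mathbb E\,\mathtt{Err}(D)\le\frac2N\,\mathbb E\max_{|W|\le G}\Big|\sum_{i\in I(W)}\xi_i\Big|.$$
Fix $D$. For $j\ge0$ let $H_j$ be the set of strings that crack more than $2^{-j}N/G$ samples, and let $H_{-1}=\emptyset$. Each sample accepts at most $b$ strings, so $|H_j|\le2^jbG$.

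The sets $I_j=I(W\cap H_j)\setminus I(W\cap H_{j-1})$ partition $I(W)$, and $|I_j|\le2^{1-j}N$. Moreover $I_j$ is determined by $W\cap H_j$, which has at most $(e2^jb)^G$ possible values. Massart's lemma bounds the expected maximum by
$$\sum_{j\ge0}\sqrt{2^{2-j}N\ln\big(2(e2^jb)^G\big)}=O\big(\sqrt{NG\ln(eb)}\big).\qquad\square$$

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for every checker, every $\mathcal P$, all $G\ge1$, $N\ge2$ and $0<\delta\le1/2$. Each of the bounds $\lambda^{LB}\le\lambda_G$ and $\lambda_G\le\lambda^{UB}$ holds with probability at least $1-\delta$. Also, with probability at least $1-\delta$,*
$$\max\Big\{\lambda^{UB}-\lambda^{LB},\ \big|F^D_G/N-\lambda_G\big|\Big\}\le C\sqrt{\frac{G\ln(eb)+\ln(1/\delta)}N}.$$

*Proof.* An optimal dictionary for $\mathcal P$ cracks $\mathrm{Bin}(N,\lambda_G)$ samples, and $F^D_G$ is at least this count. Given $D_1$, the count $\mathtt{Cracked}(D_2,W_1)$ is binomial with parameter $\lambda(W_1)\le\lambda_G$. Hence both bounds are valid.

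By Lemma 1 and McDiarmid's inequality, with probability at least $1-\delta$ each of $\mathtt{Err}(D)$, $\mathtt{Err}(D_1)$ and $\mathtt{Err}(D_2)$ is at most a number $\omega$ of the stated order. Then $|F^D_G/N-\lambda_G|\le\omega$ and $\lambda(W_1)\ge\lambda_G-2\omega$. So $W_1$ cracks at least a $\lambda_G-3\omega$ fraction of $D_2$. The Hoeffding estimates for $UB_\delta$ and $LB_\delta$ finish the proof. □

For the exact checker, $G=o(N)$ is the full range of the empirical curve. Indeed $F_G^D\ge\min(G,N)$ always holds, while $\lambda_G$ is nearly zero for a uniform distribution with a large enough support.

## 4 Theoretical Limits for Every Estimator

Fix $q\ge2$, $r\ge1$, $\gamma\in(0,1)$, $\alpha\in(1,2)$ and $\theta\in(0,1)$. Asymptotic notation refers to $\ell\to\infty$ and is uniform over $r$-tolerant checkers and budgets satisfying (1). We write "whp" for "with probability $1-o(1)$". Our parameters are
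$$d=\lfloor\ell^{\gamma/72}\rfloor,\quad k=d^2,\quad m=d^8,\quad\Delta=d^9,\quad T=d^{26},\quad p=\alpha/d.$$

We first build a set of passwords, each cracked by about $d$ designated guesses, on which no dictionary does noticeably better than a random one. Next we choose a secret dictionary that contains each designated guess with probability $p$, and we bias the distribution toward the passwords that it cracks. Finally we show that the sample does not reveal the bias.

Intuitively, a designated guess cracks about $N/G$ samples. These raise the odds that it is in the secret dictionary by a factor of roughly $e^{O(N/G)}$. The prior odds are about $1/d$, so the evidence stays weak until $N/G$ has order $\ln d$.

### 4.1 A Grid on Which Random Guessing Is Nearly Optimal

A *line* of $[m]^k$ in direction $i$ is obtained by fixing every coordinate except the $i$th. Points will play the role of passwords, and lines the role of guesses. The lines in one direction cover the grid with no overlap. We remove such efficient covers by allowing only a random set of lines.

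**Lemma 2.** *There is a set $V_0$ of $(1+o(1))dm^{k-1}$ lines with the following properties.*

*(a) All but an $o(1)$ fraction of the points lie on between $d-d^{2/3}$ and $d+d^{2/3}$ lines of $V_0$.*

*(b) Uniformly over $W\subseteq V_0$, the fraction of points on no line of $W$ is at least $e^{-\alpha}(1+\alpha-|W|/m^{k-1})-o(1)$.*

*Proof.* Put each line in $V_0$ independently with probability $1/d$. The size estimate and (a) hold whp by the inequalities of Chebyshev and Markov.

For (b), let $\tau=e^{-\alpha}$. Consider tuples $g=(g_1,\dots,g_k)$ of functions $[m]^k\to[0,1]$ in which $g_i$ does not depend on $x_i$. We can view $g_i$ as a function of the lines $L$ in direction $i$. Let $\mathcal F_i$ be the class of functions on these lines of the form
$$f(L)=\frac1m\sum_{x\in L}\prod_{j\ne i}(1-g_j(x)),$$
and define
$$\eta_i=\sup_{f\in\mathcal F_i}\frac1{m^{k-1}}\sum_L\Big(\mathbf 1_{V_0}(L)-\frac1d\Big)(f(L)-\tau)_+\ \ge0.$$

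We first bound $\eta_i$. Symmetrize with an independent copy $V_0'$, and apply contraction to the maps $s\mapsto|\mathbf 1_{V_0}(L)-\mathbf 1_{V_0'}(L)|\,(s-\tau)_+$. This gives $\mathbb E\eta_i\le\mathcal R(\mathcal F_i)/m^{k-1}$.

Fix the value of $x_i$, and write each factor $1-g_j$ as an average of indicators of its level sets. This shows that every $f\in\mathcal F_i$ is a convex combination of indicators of sets $\bigcap_{j\ne i}C_j\subseteq[m]^{k-1}$, where membership in $C_j$ does not depend on $x_j$. There are at most $2^{km^{k-2}}$ such intersections. Massart's lemma gives $\mathbb E\eta_i\le\sqrt{2k/m}$. Hence $\mathbb E\sum_i\eta_i\le\sqrt2/d$, and we can fix a $V_0$ that also satisfies $\sum_i\eta_i=o(1)$.

Now define, with $x$ uniform in $[m]^k$,
$$\Psi(g)=\mathbb E_x\Big[\prod_i(1-g_i(x))+\tau\sum_ig_i(x)\Big].$$
Start with $g_i$ equal to the indicator of the lines of $W$ in direction $i$. Then $\Psi(g)$ is the uncovered fraction plus $\tau|W|/m^{k-1}$.

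As a function of $g_i$ alone, $\Psi$ is a constant minus $\mathbb E_L[g_i(L)(f(L)-\tau)]$, where $f\in\mathcal F_i$ is determined by the other functions. Since $g_i\le\mathbf 1_{V_0}$, replacing $g_i$ by $\frac1d\mathbf 1\{f>\tau\}$ increases $\Psi$ by at most $\eta_i$. Make this replacement for $i=1,\dots,k$ in turn.

At the end every $g_i$ is at most $1/d$. Write $s=\sum_ig_i(x)$. From $1-g_i\ge e^{-g_i}(1-g_i^2)$ we get
$$\prod_i(1-g_i(x))\ge e^{-s}(1-s/d)\ge e^{-s}-1/d.$$
By convexity $e^{-s}+\tau s\ge\tau(1+\alpha)$. So the initial value of $\Psi$ was at least $\tau(1+\alpha)-1/d-\sum_i\eta_i$, which proves (b). □

### 4.2 From the Grid to Passwords

A real attacker may guess any string, including one that represents a line outside $V_0$. We make such guesses unprofitable by taking a product of $T$ grids.

Let $V=[M]\times V_0^T$ be the set of *designated guesses*, where $M$ is the largest integer with $p|V|\le G-G^{2/3}$. Let $X$ be the set of tuples $(a,z_1,\dots,z_T)$ in which $a\in[M]$, exactly one $z_t$ is a point of $[m]^k$, and the other entries are lines of $V_0$. We call the elements of $X$ *passwords*.

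The *neighbors* of $x\in X$ are the guesses obtained by replacing its point with a line of $V_0$ through that point. They form a set $A(x)\subseteq V$ of size at most $k$. Each $v\in V$ is a neighbor of exactly $Tm$ passwords.

Put $n=Tkm=d^{36}\le\ell^{\gamma/2}$. By (1) we have $|V_0|^T\le2^n=o(G)$. Therefore $1\le M\le G$ and
$$p|V|=(1-o(1))G,\qquad|X|=\frac{|V|Tm^k}{|V_0|}=(1+o(1))\frac{GTm}\alpha.\tag2$$

**Claim 1.** *For every $W\subseteq V$ with $|W|\le G$, at least an $e^{-\alpha}-o(1)$ fraction of $X$ has no neighbor in $W$.*

*Proof.* Fixing $a$, the position of the point and all other entries partitions $X$ into $|X|/m^k$ grids. Each $v\in V$ acts as a line in exactly $T$ of them. By (2), the average number of lines of $W$ per grid is $T|W|m^k/|X|\le(\alpha+o(1))m^{k-1}$. Now average Lemma 2(b) over the grids. □

The next claim realizes this structure with strings. Its proof uses a one-hot encoding with separators and appears in Appendix A.

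**Claim 2.** *For large $\ell$, the elements of $X\cup V$ can be identified with distinct strings in $\Sigma^\ell$ so that the following holds for every $r$-tolerant checker. Each $v\in V$ cracks all of its neighbors. Every string either cracks at most $2m$ elements of $X$, or cracks only elements of $X$ that are neighbors of a single $v\in V$.*

### 4.3 Short Cycles Are Unlikely

Form $X'\subseteq X$ by keeping each password independently with probability $\kappa=\Delta/(Tm)$. By (2),
$$\kappa|X|=(1+o(1))G\Delta/\alpha=(1+o(1))d^8|V|.\tag3$$
Call $x\in X'$ *good* if it meets the following three conditions, and *bad* otherwise.

1. $\big||A(x)|-d\big|\le d^{2/3}$.
2. Every $v\in A(x)$ has at most $2\Delta$ neighbors in $X'$.
3. In the bipartite neighbor graph on $X'\cup V$, no cycle through $x$ has length at most $6d$.

**Lemma 3.** *Whp $|X'|=(1+o(1))\kappa|X|$, and only $o(|X'|)$ passwords are bad.*

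*Proof.* The size estimate follows from Chebyshev's inequality. Condition 1 fails for an $o(1)$ fraction of $X$ by Lemma 2(a). Given $x\in X'$, condition 2 fails with probability at most $ke^{-\Omega(\Delta)}$.

For condition 3, consider a cycle $x=x_1,v_1,x_2,\dots,x_j,v_j$ in the graph on $X\cup V$, with $2\le j\le3d$. Let $t_i$ be the position of the point in $x_i$. The two guesses adjacent to $x_i$ on the cycle differ in position $t_i$ and nowhere else. Since the cycle closes, every value in $t_1,\dots,t_j$ occurs at least twice. As $t_1$ is fixed, there are at most $j^jT^{j/2-1}$ such sequences.

Each sequence gives at most $k^jm^{j-1}$ cycles. Given $x\in X'$, each cycle survives with probability $\kappa^{j-1}$. The expected number of surviving cycles is thus at most
$$\sum_{j=2}^{3d}\Big(\frac{jk\Delta}{\sqrt T}\Big)^j\le\sum_{j\ge2}(3/d)^j=o(1).$$
Markov's inequality completes the proof. □

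### 4.4 Planting a Dictionary

Let $(\sigma_v)_{v\in V}$ be iid Bernoulli$(p)$ bits, independent of $X'$. The secret dictionary is $\{v:\sigma_v=1\}$. We need a bias that penalizes uncracked passwords but is uncorrelated with every pair of bits.

**Claim 3.** *There is a constant $K=K(\alpha)\ge2$ such that, for large $\ell$, every good $x$ has a function $\Phi_x$ of the bits $(\sigma_v)_{v\in A(x)}$ with these properties:*

- *$-1\le\Phi_x\le K-1$;*
- *$\Phi_x=-1$ when all these bits are zero;*
- *$\mathbb E[\Phi_x\psi]=0$ for every function $\psi$ of at most two bits.*

The proof is in Appendix A. For bad $x$ we set $\Phi_x=0$.

Given $X'$ and $\sigma$, form $Y_0$ by keeping each $x\in X'$ independently with probability $1/K$. Form $Y_1$ in the same way, with probability $(1+\theta\Phi_x)/K$. Let $\mathcal P_i$ be the uniform distribution on $Y_i$, or an arbitrary distribution if $Y_i$ is empty.

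**Lemma 4.** *Put $\mu=\kappa|X|/K$. Whp both $Y_0$ and $Y_1$ have size $(1+o(1))\mu$, and*
$$\lambda_G(\mathcal P_0)\le1-e^{-\alpha}+o(1),\qquad\lambda_G(\mathcal P_1)\ge1-(1-\theta)e^{-\alpha}-o(1).\tag4$$

*Proof.* Unconditionally, $Y_0$ contains each element of $X$ independently with probability $\kappa/K$. For any fixed subset of $X$, the number of its elements in $Y_0$ is within $\mu/d$ of its mean, except with probability $2e^{-\mu/(3d^2)}$. By (3) this probability is $o(2^{-|V|})$. A union bound and Claim 1 show that whp $|Y_0|=(1+o(1))\mu$, and that for every $W\subseteq V$ of size at most $G$, at least $(e^{-\alpha}-o(1))\mu$ elements of $Y_0$ have no neighbor in $W$.

By Claim 2, an arbitrary dictionary of $G$ strings cracks only neighbors of one such $W$, together with at most $2mG=o(\mu)$ other passwords. This proves the bound for $\mathcal P_0$.

For $\mathcal P_1$, fix an $X'$ satisfying the conclusion of Lemma 3. The bad passwords change all counts by $o(\mu)$. A good $x$ lies in $Y_1$ with probability $1/K$. It lies in $Y_1$ and has no neighbor in the secret dictionary with probability
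$$\frac{(1-\theta)(1-p)^{|A(x)|}}K=\frac{(1-\theta)e^{-\alpha}+o(1)}K.$$
The events for two good passwords are independent unless the passwords share a neighbor, and each good password shares a neighbor with at most $2k\Delta$ others. Both counts therefore have variance $O(k\Delta\mu)=o(\mu^2)$, and Chebyshev's inequality applies.

Finally, the size of the secret dictionary is binomial with mean at most $G-G^{2/3}$. So it is at most $G$ whp. □

### 4.5 The Planted Dictionary Is Hidden

To compare the two cases, we try to predict whether one password is observed from all the other observations. We help the predictor by revealing every distant bit of $\sigma$. By Claim 3, information can pass through a password only by combining at least two of its branches. It is therefore squared at each level of the surrounding tree. This doubly exponential decay lets a tree of depth $O(d)$ beat a sum over as many as $q^\ell$ passwords.

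**Lemma 5.** *Fix $X'$. Let $0<\rho\le1/(2K)$, and suppose that*
$$B:=\frac{4\rho\Delta K^2\theta^2}{1-\theta}\le\ln\frac1{2p}.$$
*Given $\sigma$, let $(Z_x)_{x\in X'}$ be independent bits with means $\rho(1+\theta\Phi_x)$. Then the law of $Z$, averaged over $\sigma$, satisfies*
$$\mathrm{KL}\big(Z\,\big\|\,\mathrm{Bernoulli}(\rho)^{X'}\big)\le|X'|\,K^2\,2^{1-2^d}.$$

*Proof.* The bits of bad passwords are independent of everything else and have the reference law, so we discard them.

Fix a good $x$. By condition 3, the ball of radius $2d+1$ around $x$ in the remaining graph is a tree, which we root at $x$. A guess at distance $2(d-h)+1$ from $x$ has *height* $h$. The *record* $\mathcal O_v$ of a guess $v$ in the tree consists of the bits $Z_y$ of the passwords below $v$, together with the bits $\sigma_u$ of the height-zero guesses in the subtree of $v$. Put
$$\phi_v=\frac{\sigma_v-p}{\sqrt{p(1-p)}},\qquad\hat\phi_v=\mathbb E[\phi_v\mid\mathcal O_v].$$
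Let $\zeta_h\le1$ be the maximum of $\mathbb E\hat\phi_v^2$ over guesses of height $h$, or zero if there are none.

*Step 1: combining branches.* Let $U$ be the set of children of a password in the tree, and let $h$ be their height. The pairs $(\sigma_u,\mathcal O_u)$ for $u\in U$ are independent. Any function of the bits $(\sigma_u)_{u\in U}$ has an orthonormal expansion $\psi=\sum_{S\subseteq U}c_S\prod_{u\in S}\phi_u$. Conditioning on the records $\mathcal O_U=(\mathcal O_u)_{u\in U}$ replaces each $\phi_u$ by $\hat\phi_u$. The $\hat\phi_u$ are independent with mean zero. So if $c_S=0$ whenever $|S|\le1$, then
$$\mathbb E\big[\mathbb E[\psi\mid\mathcal O_U]^2\big]=\sum_Sc_S^2\prod_{u\in S}\mathbb E\hat\phi_u^2\le\zeta_h^2\,\mathbb E\psi^2.\tag5$$

*Step 2: passing through a password.* Let $v$ have height $h+1$, let $y$ be a child of $v$, and let $U$ be the set of children of $y$. The bits and records of $U$ are independent of $\sigma_v$. Given $\mathcal O_U$ and $\sigma_v=i$, the bit $Z_y$ has mean
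$$\beta_i=\rho\big(1+\theta\,\mathbb E[\Phi_y|_{\sigma_v=i}\mid\mathcal O_U]\big)\in[\rho(1-\theta),\,1/2].$$
By Claim 3, the expansion of $\Phi_y$ has no terms of degree at most two. Hence $\psi=\Phi_y|_{\sigma_v=1}-\Phi_y|_{\sigma_v=0}$ has no terms of degree at most one, and $|\psi|\le K$. By (5), the $\chi^2$ divergence of the law of $(\mathcal O_U,Z_y)$ given $\sigma_v=1$ from its law given $\sigma_v=0$ is
$$\mathbb E\frac{(\beta_1-\beta_0)^2}{\beta_0(1-\beta_0)}\le\frac{2\rho\theta^2K^2}{1-\theta}\,\zeta_h^2.$$

*Step 3: passing through a guess.* Let $R_i$ be the law of $\mathcal O_v$ given $\sigma_v=i$. There are at most $2\Delta$ branches below $v$, and they are independent given $\sigma_v$. Since $1+\chi^2$ is multiplicative over products,
$$\chi^2(R_1\|R_0)\le e^{B\zeta_h^2}-1\le e^B\zeta_h^2,$$
where the last step uses convexity and $\zeta_h\le1$. Bayes' rule gives
$$\mathbb E\hat\phi_v^2=p(1-p)\sum_o\frac{(R_1(o)-R_0(o))^2}{pR_1(o)+(1-p)R_0(o)}\le p\,\chi^2(R_1\|R_0).$$
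Thus $\zeta_{h+1}\le pe^B\zeta_h^2\le\zeta_h^2/2$. By induction $\zeta_d\le2^{1-2^d}$.

*Step 4: summing over passwords.* Let $\mathcal E$ consist of all $Z_y$ with $y\ne x$, and all $\sigma_u$ except those of the tree guesses of positive height. The bits of $\sigma$ outside the tree are independent of the variables in the tree. Every $Z_y$ outside the tree is generated from revealed bits and independent randomness. Hence
$$\mathbb E[\Phi_x\mid\mathcal E]=\mathbb E[\Phi_x\mid\mathcal O_{A(x)}].$$
By (5), this variable has second moment at most $K^2\zeta_d^2\le K^22^{1-2^d}$.

Order the passwords arbitrarily. By Jensen's inequality, $e_x=\mathbb E[\Phi_x\mid(Z_y)_{y<x}]$ obeys the same second moment bound. Given the earlier bits, $Z_x$ has mean $\rho(1+\theta e_x)$. Since $\mathrm{KL}\le\chi^2$, its term in the chain rule for KL divergence is at most $\rho\theta^2\,\mathbb Ee_x^2/(1-\rho)\le\mathbb Ee_x^2$. Summing over $x$ proves the lemma. □

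### 4.6 Lower Bounding the Number of Samples

**Theorem 2.** *Fix $q\ge2$, $r\ge1$, $\gamma\in(0,1)$, $\alpha\in(1,2)$ and $\theta\in(0,1)$, and put $c=\gamma/(1500K(\alpha)^2)$. Let $\ell\to\infty$. For every $r$-tolerant checker and every $G$ satisfying (1), there are random distributions $\mathcal P_0,\mathcal P_1$ on $\Sigma^\ell$ that satisfy (4) whp and have the following property. Let $D^{(i)}$ be obtained by drawing $\mathcal P_i$ and then taking $N$ iid samples from it. If*
$$N\le c\,\frac{1-\theta}{\theta^2}\,G\ln\ell,$$
*then the laws of $D^{(0)}$ and $D^{(1)}$ have total variation distance $o(1)$.*

*Proof.* We use the distributions of Lemma 4. Discarding samples cannot increase the distance, so we take $N$ as large as allowed.

Let $\nu=2N/\mu$. Make an independent Poisson$(\nu)$ number of copies of each element of $Y_i$, and list all the copies in random order. Given $Y_i$, this list is an iid sequence from $\mathcal P_i$ with an independent Poisson$(\nu|Y_i|)$ length. By Lemma 4 the length is at least $N$ whp. It therefore suffices to show that the two lists have distance $o(1)$.

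Condition on $X'$, and let $Z_x$ indicate whether $x$ occurs in the list. Given $Z$, the nonzero multiplicities are independent zero-truncated Poisson$(\nu)$ variables in both cases. So it suffices to compare the two laws of $Z$.

Put $\rho=(1-e^{-\nu})/K$. For $i=0$ the bits $Z_x$ are iid Bernoulli$(\rho)$. For $i=1$ they have the law in Lemma 5. By (3), for large $\ell$,
$$\rho\le\frac{2N}{\kappa|X|}\le\frac{5N}{G\Delta}=o(1),\qquad B\le20K^2c\ln\ell=\frac\gamma{75}\ln\ell.$$
On the other hand $\ln(1/(2p))=(\gamma/72-o(1))\ln\ell$. Lemma 5 applies and bounds the divergence by $q^\ell K^22^{1-2^d}=o(1)$, for every $X'$. Pinsker's inequality and averaging over $X'$ complete the proof. □

Let $N^*(\varepsilon)$ be the least $N$ for which some estimator is within $\varepsilon$ of $\lambda_G$ with probability at least $2/3$, for every $\mathcal P$ on $\Sigma^\ell$.

**Corollary 3.** *Fix $q\ge2$, $r\ge1$ and $\gamma\in(0,1)$. There are constants $c_1,c_2>0$ such that, for each $0<\varepsilon\le1/20$ and all $\ell\ge\ell_0(\varepsilon,q,r,\gamma)$, every $r$-tolerant checker and every $G$ satisfying (1) have*
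$$c_1\frac{G\ln\ln G}{\varepsilon^2}\le N^*(\varepsilon)\le c_2\frac{G\ln\ln G}{\varepsilon^2}.$$
*Along any sequence with $\ell,N\to\infty$ that satisfies (1), estimation with vanishing worst-case error is possible if and only if $G=o(N/\ln\ln N)$.*

*Proof.* Recall that $\ln\ell=\Theta(\ln\ln G)$. The upper bound is Theorem 1 with $b=O(\ell^r)$.

For the lower bound, take $\alpha=3/2$ and $\theta=10\varepsilon\le1/2$. The two values in (4) are separated by $10e^{-3/2}\varepsilon-o(1)>2\varepsilon$. An estimator with error $\varepsilon$ would thus distinguish $D^{(0)}$ from $D^{(1)}$ with advantage $1/3-o(1)$. Theorem 2 rules this out when $N\le cG\ln\ell/(200\varepsilon^2)$.

It follows that vanishing error is possible exactly when $G\ln\ln G=o(N)$. This is equivalent to $G\ln\ln N=o(N)$. Indeed, both hold when $G\le\sqrt N$, both fail when $G\ge N$, and in between $\ln\ln G\sim\ln\ln N$. □

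**Corollary 4.** *In the setting of Corollary 3, for every $\eta>0$ there is $c'>0$ with the following property. Let $N\le c'G\ln\ell$. Let $\underline\lambda$ and $\overline\lambda$ be any lower and upper bounds on $\lambda_G$ computed from $N$ samples, each valid with probability at least $1-\delta$ for every distribution. Then for some distribution, as $\ell\to\infty$,*
$$\Pr\big[\underline\lambda\le1-1/e+\eta\ \text{ and }\ \overline\lambda\ge1-\eta\big]\ge1-2\delta-o(1).$$

*Proof.* Choose $\alpha$ and $\theta$ so close to $1$ that $e^{-\alpha}>1/e-\eta$ and $1-\theta<\eta$, and let $c'=c(1-\theta)/\theta^2$. By (4), the first event has probability at least $1-\delta-o(1)$ under $D^{(0)}$. The second has probability at least $1-\delta-o(1)$ under $D^{(1)}$, and by Theorem 2 also under $D^{(0)}$. Take a union bound, and then choose a value of $\mathcal P_0$ that does at least as well as the average. □

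**Discussion.** Taking $\eta=0.007$ gives the figures $64\%$ and $99\%$ in the abstract. The estimator in Theorem 2 sees the plaintext samples, knows the checker and has unlimited computing power. The theorem therefore covers any linear program in the style of [3] and any cracking model trained on the sample.

It also shows that the worst-case benefit of such techniques depends on the checker. With exact checking, reconstructing the unseen part of the histogram gains a logarithmic factor over the empirical curve. With one forgiven digit and a budget in the range (1), the gain is at most a constant factor.

## 5 Conclusion

We determined, up to constant factors, the number of samples needed to estimate the guessing curve to a fixed small accuracy when the checker forgives a fixed positive number of errors. The result holds for long passwords over a fixed alphabet and budgets in the range (1). In this setting the binomial bounds of [1] are tight for $G=o(N/\log\log N)$, and no distribution-free method goes further. The optimal dependence on a growing number of forgiven errors remains open, as does the behavior when the accuracy shrinks with the password length.

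## Ethics

This work is mathematical and uses no password datasets.

## A Missing Proofs

**Reminder of Claim 2.** *For large $\ell$, the elements of $X\cup V$ can be identified with distinct strings in $\Sigma^\ell$ so that the following holds for every $r$-tolerant checker. Each $v\in V$ cracks all of its neighbors. Every string either cracks at most $2m$ elements of $X$, or cracks only elements of $X$ that are neighbors of a single $v\in V$.*

*Proof of Claim 2.* We encode tuples as sets and then sets as strings.

*The encoding.* Represent a point by its $k$ pairs (coordinate, value), and a line by its $k-1$ fixed pairs. A tuple $(z_1,\dots,z_T)$ then becomes a subset $S$ of the $n$-element set $[T]\times[k]\times[m]$, divided into $T$ *blocks*. All passwords give sets of the same size. The set of a password is the set of any of its neighbors with one element added.

Let $R=2r+1$. Write out the indicator vector of $S$ with each bit repeated $r$ times. After each of these $rn$ data symbols, insert the separator $(0^R1^R)^R$. This uses $O(\ell^{\gamma/2})$ positions.

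Fill the remaining $\ell'$ positions with a codeword for $a\in[M]$, taken from a code with pairwise edit distances greater than $2r$. A greedy choice gives $q^{\ell'}/O(\ell^{2r})\ge q^{\ell-\ell^\gamma}\ge M$ codewords. The encoding is injective, and neighbors are at Hamming distance $r$. So each $v$ cracks its neighbors.

*Passwords cracked by the same string.* Two such passwords have an alignment with at most $2r$ edits. In each separator of the first password, some copy of $0^R1^R$ is untouched. It is matched to a substring of the second password displaced by at most $2r<R$. The second password has the same pattern at displacement zero, so a nonzero displacement would match a $0$ with a $1$. Hence the displacement is zero.

These copies cut the alignment into alignments of corresponding pieces. Each piece except the last contains one data symbol. The last consists of a common prefix followed by the codeword, and removing a common prefix preserves edit distance. The two passwords therefore have the same $a$ and differ in at most $2r$ data symbols. If they are distinct, their sets have a symmetric difference of size two.

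*Counting.* Suppose that a string cracks at least two passwords, and let $S_1,S_2$ be two of their sets. Put $I=S_1\cap S_2$ and $Q=S_1\cup S_2$. Every other cracked set contains $I$ or is contained in $Q$. A set of the first kind that is not contained in $Q$ differs in four elements from a set of the second kind that does not contain $I$. So either all cracked sets lie in $Q$, or all contain $I$.

If all lie in $Q$, each arises by deleting one element from a block of $Q$ of size at least $k$. Such blocks hold at most $2k\le2m$ elements in total.

If all contain $I$, there are three cases.

- Some block of $I$ has size $k-2$. The added element must fill one of its two vacant coordinates, which leaves at most $2m$ choices.
- Every block of $I$ is a line, and one of these lines is outside $V_0$. The added element must turn that line into a point, which leaves at most $m$ choices.
- Every block of $I$ is a line of $V_0$. Then $(a,I)$ is a designated guess, and all the cracked passwords are its neighbors. □

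**Reminder of Claim 3.** *There is a constant $K=K(\alpha)\ge2$ such that, for large $\ell$, every good $x$ has a function $\Phi_x$ of $(\sigma_v)_{v\in A(x)}$ that takes values in $[-1,K-1]$, equals $-1$ when all these bits are zero, and is orthogonal to every function of at most two bits.*

*Proof of Claim 3.* Let $s=|A(x)|$, so that $sp\to\alpha$ uniformly over good $x$. Fix an integer $J$ with $(J-2)(\alpha-1)>2$. Consider the nonsingular linear system
$$\pi_1+\pi_2+\pi_J=1,\qquad\pi_1+2\pi_2+J\pi_J=sp,\qquad2\pi_2+J(J-1)\pi_J=s(s-1)p^2.$$
Its solution converges to
$$\pi_J=\frac{(\alpha-1)^2+1}{(J-1)(J-2)},\qquad\pi_2=\alpha-1-(J-1)\pi_J,\qquad\pi_1=1-\pi_2-\pi_J.$$
These limits are positive, because $(J-1)\pi_J<2/(J-2)<\alpha-1$ and $\pi_1\ge2-\alpha$. So for large $\ell$ the solution is a probability vector.

Draw $j\in\{1,2,J\}$ with probability $\pi_j$. Set a uniformly random $j$-subset of the $s$ bits to one, and the rest to zero. By the last two equations, each bit is one with probability $p$, and each pair of bits is $(1,1)$ with probability $p^2$. This law thus agrees with $\mathrm{Bernoulli}(p)^s$ on every pair of bits.

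Let $1+\Phi_x$ be its density with respect to $\mathrm{Bernoulli}(p)^s$. The agreement on pairs is the required orthogonality, and the density vanishes at the all-zero vector. Its nonzero values are $\pi_j/\Pr[\mathrm{Bin}(s,p)=j]$ for $j\in\{1,2,J\}$. The denominators converge to $e^{-\alpha}\alpha^j/j!>0$, so these values are bounded by a constant $K(\alpha)$. □
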